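# The Size of Core-Sets for k-Center Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum enclosing ball of a Euclidean point-set is determined, up to a factor of $1+\varepsilon$, by a subset whose size does not depend on the dimension. We determine how large such a core-set has to be when there are $k$ balls.

With exactly $k$ centers, the optimal size is $k^{\Theta(k/\varepsilon)}$. If the final clustering may use $(1+\eta)k$ centers, then in every dimension there is a core-set of size *polynomial* in $k$, and it can be computed in time linear in the input. For small fixed $\varepsilon$, the optimal degree of this polynomial is $2^{\Theta(1/\eta)}$. Thus, core-sets of polynomial size exist if and only if $\Omega(k)$ extra centers are allowed. The construction also handles outliers. Without extra centers, no efficiently computable summary of polynomial size exists, subset or otherwise, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

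## 1 Introduction

A basic way to cluster a large point-set $P\subset\mathbb{R}^d$ is to cluster a small subset of it. Let $r_k(P)$ be the least radius of $k$ equal balls covering $P$. Bădoiu, Har-Peled and Indyk [BHI02] found a subset $S$ of $O(1/\varepsilon^2)$ points with $r_1(P)\le(1+\varepsilon)r_1(S)$, whatever the dimension. The right size for one ball is now known to be $\Theta(1/\varepsilon)$ [BC03, KMY03, BC08].

For $k$ balls, the known constructions each give something up. Grids yield $O(k/\varepsilon^d)$ points [AP02], which is exponential in the dimension. The algorithm of [BHI02] guesses the cluster of each point it selects, and the number of points selected over all guesses is exponential in $k$. Sampling either leaves a fraction of the points uncovered [ADPR00, BHI02], or uses $O(k\log n)$ centers [FL11]. The analogous question has been studied in planar and minor-free metrics [BP25, KLN+26].

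Call $S\subseteq P$ an *$(\varepsilon,t)$-core-set* if
$$r_{k+t}(P)\le(1+\varepsilon)\,r_k(S).$$
Since $r_k(S)\le r_k(P)$, such a set certifies that some clustering with $t$ extra centers is within $1+\varepsilon$ of the best $k$-clustering. Our results are the following.

- In Section 2, we construct $(\varepsilon,\lfloor\eta k\rfloor)$-core-sets of size $k^{C}$, where $C=2^{O(1/(\eta\varepsilon^{11}))}$, in time $k^{C}nd$. Any clustering of the core-set can be converted into one for $P$, and outliers are allowed. To our knowledge, no dimension-free bound polynomial in $k$ was known for small $\varepsilon$, even with $O(k)$ centers. We also obtain polynomial size with exactly $k$ centers and factor $\sqrt2+\varepsilon$, extending a result of Agarwal and Sharathkumar [AS15] for $k=1$.

- In Section 3, we show that $(\varepsilon,0)$-core-sets require $k^{\Omega(k/\varepsilon)}$ points. This matches the exhaustive search of [BHI02, BC03], and it uses no complexity assumption.

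- In Section 4, we show that $(\varepsilon,\lfloor\eta k\rfloor)$-core-sets require $k^{2^{\Omega(1/\eta)}}$ points. So the doubly exponential dependency on $1/\eta$ in Section 2 is necessary.

- In Section 5, we rule out arbitrary summaries of $k^{O(1)}$ bits for exactly $k$ centers, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. This includes approximate kernels in the sense of [LPRS17].

We use several familiar ideas. The construction combines the greedy step of [BHI02, BC03] with a geometric form of sunflowers [ER60], and with the pigeonhole argument behind strong regularity lemmas [AFKS00]. Section 4 corrects errors by majority, following von Neumann [vN56]. Section 5 uses an instance selector, as in [BJK14].

Section 6 lists what remains open.

## 2 k-center clustering with a few extra centers

Throughout, $k\ge2$ and $0<\varepsilon,\eta<1$. We need a weighted form of the half-space lemma of [GIV01, BHI02].

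**Lemma 2.1** *Let $F(c)=\max_a\left(\|c-m_a\|^2+w_a\right)$, over finitely many pairs $(m_a,w_a)$, and let $c^*$ minimize $F$. Then $c^*$ is a convex combination of the $m_a$ attaining the maximum at $c^*$, and $F(c)\ge F(c^*)+\|c-c^*\|^2$ for all $c$.*

*Proof:* If $c^*$ were outside the convex hull of those points, a small step towards the hull would decrease $F$. So $c^*=\sum\mu_am_a$, and
$$F(c)\ge\sum\mu_a\left(\|c-m_a\|^2+w_a\right)=F(c^*)+\|c-c^*\|^2.\qquad\blacksquare$$

The goal of this section is the following theorem.

**Theorem 2.2** *Let $P$ be a set of $n$ points in $\mathbb{R}^d$, and let $z\ge0$ be an integer. For some $C=2^{O(1/(\eta\varepsilon^{11}))}$, one can compute in $O((k+z)^Cnd)$ time a subset $S$ of at most $(k+z)^C$ points with the following property. If $k$ balls of radius $r$ cover all but $z$ points of $S$, then at most $(1+\eta)k$ balls of radius $(1+\varepsilon)r$ cover all but $z$ points of $P$.*

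*The new balls can be computed from the old ones in polynomial time, without reading $P$ again.*

### 2.1 The Algorithm

We may assume that $n>k+z$. Run the farthest-point algorithm of Gonzalez [Gon85] until it selects $k+z+1$ points, and put them in $S$. After scaling, their pairwise distances are at least $1$, and every point of $P$ is within distance $1$ of one of the first $k+z$. Any $k$ balls covering all but $z$ of the selected points therefore have radius $r\ge1/2$.

Set
$$\frac1\xi=\left\lceil\left(\frac{18}{\varepsilon}\right)^2\right\rceil,\quad K=\frac k\xi+z,\quad H=1+\frac1{\xi^2},\quad Q=\left\lceil\frac{3H}{\xi\eta}\right\rceil,\quad T=Q(H+1)+1.$$

Each point $p$ holds a *label* $(m,w)$, consisting of a *core* $m\in\mathbb{R}^d$ and a *weight* $w$. We maintain the invariant
$$\|p-m\|^2\le w.$$
Initially, $m$ is the nearest of the first $k+z$ selected points, and $w=1$.

Suppose that $\|u\|\le1$ and $\langle p-m,u\rangle\ge\xi$. Then $p$ may *move along $u$*, which changes its label to $(m+\xi u,\,w-\xi^2)$. The invariant is preserved, as
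$$\|p-m-\xi u\|^2\le w-2\xi^2+\xi^2.$$

The algorithm performs $T$ rounds, during which it *certifies* labels and *retires* points. In each round it visits the labels held by non-retired points, in order of decreasing weight. This includes labels created during the round. At a label $(m,w)$ it does the following.

1. Every holder $p$ with $\|p-m\|^2\le w-\xi^2$ receives the label $(m,w-\xi^2)$.

2. Consider the vectors $u=(m-m')/\|m-m'\|$, where $m'\ne m$ is the core of a label certified in an earlier round. Every remaining holder that can move along one of these vectors does so.

3. From the remaining holders, greedily pick distinct points $x_1,x_2,\dots$ with
$$\langle x_a-m,x_b-m\rangle<\xi\qquad\text{for }a\ne b.$$
Stop when $K$ points are picked, or when no point can be added. Put the picked points in $S$.

   - If $K$ points were picked, certify the label. Its remaining holders keep it.
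   - Otherwise, each picked point $x$ is retired, with the permanent and certified label $(x,0)$. Each other remaining holder moves along some $x_a-m$. This is possible because the greedy selection stopped.

At the end of a round, every point holds a certified label. Every change of label, other than retirement, lowers the weight by $\xi^2$. So a point changes its label at most $H$ times *during the whole algorithm*.

**Lemma 2.3** *After $\ell$ rounds, the number $N_\ell$ of labels created is at most $(4K)^{(H+1)^\ell}$.*

*Proof:* In round $\ell$, a visited label creates at most $N_{\ell-1}+2K$ labels, and a chain of creations has length at most $H$. Hence
$$N_\ell\le N_{\ell-1}(N_{\ell-1}+2K+1)^H.$$
Thus $n_\ell=N_\ell+2K+1$ satisfies $n_\ell\le n_{\ell-1}^{H+1}$, and $n_0\le4K$. ■

We have $|S|\le k+z+1+TKN_T$, and the running time is $O(TH(N_T+K)nd)$. Since $H=O(\varepsilon^{-4})$ and $T=O(\varepsilon^{-10}/\eta)$, both are as claimed in Theorem 2.2.

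### 2.2 From a clustering of S to a clustering of P

Let $c_1,\dots,c_k$ be the centers of balls of radius $r$ that cover all but $z$ points of $S$. Recall that $r\ge1/2$.

**Lemma 2.4** *Let $(m,w)$ be a certified label, other than the label of an uncovered retired point. Then for some $j$,*
$$\|c_j-m\|^2+w\le(1+18\sqrt\xi)\,r^2\le2r^2.$$

*Proof:* This is immediate for a covered retired point. Otherwise, $K$ points were picked for the label, and some ball $j$ contains $1/\xi$ of them. Let $\bar x$ be the mean of these $1/\xi$ points. The bounds on their inner products give $\|\bar x-m\|^2\le2\xi$. Each of them survived Step 1, so averaging their squared distances to $c_j$ gives
$$r^2\ge w-\xi^2+\|c_j-m\|^2-2\sqrt{2\xi}\,\|c_j-m\|.$$
Now use $\|c_j-m\|\le r+1\le6r^2$ and $\xi^2\le4\xi^2r^2$. ■

Fix such a $j$ for each of these labels, and call it the *owner* of the label. At most $z$ certified labels have no owner, and each of them is held by a single point.

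Let $\Lambda_j^\ell$ be the set of labels that are owned by $j$ and certified in rounds $1,\dots,\ell$. If it is not empty, let $c_j^\ell$ minimize
$$\max_{(m,w)\in\Lambda_j^\ell}\left(\|c-m\|^2+w\right),$$
and let $V_j^\ell$ be the minimum. If it is empty, set $V_j^\ell=-r^2$. By Lemma 2.4, $V_j^\ell\le(1+18\sqrt\xi)r^2$. By Lemma 2.1, whenever $\Lambda_j^\ell\neq\emptyset$,
$$V_j^{\ell'}\ge V_j^\ell+\|c_j^{\ell'}-c_j^\ell\|^2\qquad\text{for }\ell'\ge\ell.\tag{1}$$

**Lemma 2.5** *Let $1\le\ell<T$. Suppose that $p$ does not change its label in round $\ell+1$, and that $j$ owns this label. Then $\|p-c_j^\ell\|\le(1+10\sqrt\xi)r$.*

*Proof:* The label $(m,w)$ of $p$ belongs to $\Lambda_j^\ell$. Let $m'$ be any core in $\Lambda_j^\ell$. By Lemma 2.4, $\|m-m'\|\le3r$. Either $p$ is retired and $p=m$, or $p$ survived Step 2 of round $\ell+1$. In both cases,
$$\langle p-m,m-m'\rangle\le3\xi r\le6\xi r^2.$$
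As $c_j^\ell$ is a convex combination of such cores, the same bound holds with $c_j^\ell$ in place of $m'$. Therefore
$$\|p-c_j^\ell\|^2\le w+\|m-c_j^\ell\|^2+12\xi r^2\le V_j^\ell+12\xi r^2\le(1+20\sqrt\xi)r^2.\qquad\blacksquare$$

*Proof of Theorem 2.2:* Split the indices $1,\dots,T-1$ into $Q$ blocks of $H+1$ consecutive indices. A point changes its label at most $H$ times. So, by Lemma 2.5, the centers $c_j^\ell$ with $\ell$ in *any one block* cover all but $z$ points of $P$, with radius $(1+10\sqrt\xi)r$. It remains to find a block in which most of these centers nearly coincide.

Call $j$ *active* in a block if $V_j^\ell$ grows by more than $\xi r^2$ between the first and last index of the block. This quantity is nondecreasing and lies in $[-r^2,2r^2]$. Hence $j$ is active in at most $3/\xi$ blocks, and some block has at most $3k/(\xi Q)\le\eta k/H$ active indices.

Take this block. For an active $j$, output all its centers in the block, at most $H+1$ in number. For an inactive $j$, either $\Lambda_j^\ell$ is empty throughout the block, or, by (1), all its centers in the block are within $\sqrt\xi\,r$ of the first one. In the latter case output the first one.

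This gives at most $k+\eta k$ centers, with radius $(1+11\sqrt\xi)r\le(1+\varepsilon)r$. Each center is the solution of a convex quadratic program that involves only the stored labels. ■

A single round already gives a core-set that needs no extra centers, at the price of a larger factor.

**Theorem 2.6** *Every $P\subset\mathbb{R}^d$ has a subset $S$ of size $((k+z)/\varepsilon)^{O(1/\varepsilon^4)}$ with the following property. Any $k$ equal balls covering all but $z$ points of $S$, when expanded by a factor of $\sqrt2+\varepsilon$, cover all but $z$ points of $P$.*

*Proof:* Stop after the first round. If $j$ owns the label $(m,w)$ of $p$, then
$$\|p-c_j\|\le\sqrt w+\|m-c_j\|\le\sqrt{2(w+\|m-c_j\|^2)}.$$
By Lemma 2.4, this is at most $(\sqrt2+\varepsilon)r$. ■

## 3 k-center clustering with exactly k centers

We begin with the upper bound. It is implicit in the search of [BHI02] and the analysis of [BC03].

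**Lemma 3.1** *Every $P\subset\mathbb{R}^d$ has an $(\varepsilon,0)$-core-set of size $k^{O(k/\varepsilon)}$.*

*Proof:* Scale so that $r_k(P)=1$. Build a tree whose nodes are tuples $(S_1,\dots,S_k)$, with empty sets at the root. A node is a leaf if some $r_1(S_i)\ge1/(1+\varepsilon)$. At any other node, choose $p\in P$ at distance at least $1$ from the 1-centers of all the nonempty $S_i$. The $i$-th child adds $p$ to $S_i$.

Let $S$ consist of all the chosen points. Every partition of $S$ into $k$ parts determines a path to a leaf, so $r_k(S)\ge1/(1+\varepsilon)$.

Suppose that adding $p$ to a nonempty set changes its radius from $\rho$ to $\rho'<1$. The center moves by at least $1-\rho'$, so Lemma 2.1 gives $\rho'^2\ge\rho^2+(1-\rho')^2$. It follows that $1/(1-\rho)$ grows by at least $1/2$. Thus the tree has depth $O(k/\varepsilon)$. ■

For the lower bounds it is convenient to linearize. Define
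$$D(c,x)=\|c\|^2+1-2\langle c,x\rangle,$$
and say that the center $c$ *$\theta$-covers* the vector $x$ if $D(c,x)\le\theta$.

**Lemma 3.2** *Let $0<\theta\le1\le B$, let $t\ge0$, and let $X$ be a finite set of vectors with $\|x\|^2\le B+1$. There is a point-set $P$, consisting of one group of $O((k+t)B/\theta)$ points for each $x\in X$, such that:*

*(i) If $k$ centers $\theta$-cover $Y\subseteq X$, then $k$ balls of squared radius $B+\theta$ cover the groups of $Y$.*

*(ii) If no $k+t$ centers $2\theta$-cover $X$, then $r_{k+t}(P)^2>B+3\theta/2$.*

*Suppose that the hypothesis of (ii) holds, and that $X$ has $\Delta$ disjoint subsets, the removal of any one of which leaves a set $\theta$-covered by $k$ centers. Then, for $\varepsilon\le\theta/(12B)$, every $(\varepsilon,t)$-core-set of $P$ has at least $\Delta$ points.*

*Proof:* Let $N=\lceil2(B+1)(k+t)/\theta\rceil$ and $w_x=B+1-\|x\|^2$. The group of $x$ consists of the points $x+\sqrt{w_x}\,b_{x,a}$, for $a=1,\dots,N$, where the $b_{x,a}$ are new orthonormal directions. Their squared distance to a center $c$ in the original space is $B+D(c,x)$. This proves (i).

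For (ii), suppose that $k+t$ balls of squared radius $B+3\theta/2$ cover $P$. For each $x$, one ball contains $s\ge N/(k+t)$ members of its group. Write its center as $c+c'$, with $c$ in the original space and $c'$ orthogonal to it. Let $\bar b$ be the mean of the corresponding $b_{x,a}$, so that $\|\bar b\|^2=1/s$. The mean squared distance of these members from the center is
$$B+D(c,x)+\|c'\|^2-2\sqrt{w_x}\langle c',\bar b\rangle\ \ge\ B+D(c,x)-w_x/s.$$
Since $w_x/s\le\theta/2$, we get $D(c,x)\le2\theta$. So the projected centers $2\theta$-cover $X$.

Finally, a set $S$ of fewer than $\Delta$ points misses all the groups of one of the disjoint subsets. Then
$$(1+\varepsilon)^2r_k(S)^2\le(1+3\varepsilon)(B+\theta)\le B+3\theta/2<r_{k+t}(P)^2.\qquad\blacksquare$$

All our sets $X$ contain orthonormal vectors $f_1,\dots,f_k$, called *markers*. For every $v$,
$$D(f_i+v,x)=\|v\|^2+2\langle v,f_i-x\rangle+2\left(1-\langle f_i,x\rangle\right).\tag{2}$$
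In particular, $D(f_i+v,f_i)=\|v\|^2$. So, for $\theta<1/4$, any $2\theta$-cover has $k$ distinct centers $c_i=f_i+v_i$ with $\|v_i\|^2\le2\theta$.

**Theorem 3.3** *For every $k\ge2$ and $\varepsilon\le10^{-6}$, there is a point-set all of whose $(\varepsilon,0)$-core-sets have size $k^{\Omega(k/\varepsilon)}$.*

The idea is that a ball can always shift slightly to take over a point, but then it loses a point of its own. Some other ball has to take that one, and so on.

*Proof:* Set
$$\lambda=\frac1{16},\quad\mu=\sqrt{1-\lambda^2},\quad\theta=\frac1{64},\quad q=\left\lfloor\frac1{196608\,\varepsilon}\right\rfloor,\quad B=M^2=256q.$$
Then $\varepsilon\le\theta/(12B)$.

We build a tree of depth $kM^2$. Each node $a$ has a unit vector $e_a$ orthogonal to the markers, and each node other than the root has a *color* in $\{1,\dots,k\}$. For every $i$ different from its own color, a non-leaf node $a$ has two *twin* children of color $i$. Their vectors are
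$$-\lambda e_a\pm\mu g_{a,i},$$
where $g_{a,i}$ is a new orthonormal direction. Let $x_a=f_j+Me_a$ if $a$ has color $j$, and $x_a=Me_a$ at the root. The set $X$ consists of the markers and all the $x_a$.

Given centers $c_i=f_i+v_i$, write $\varphi_i(a)=M\langle v_i,e_a\rangle$. By (2),
$$D(c_i,x_a)=\|v_i\|^2-2\varphi_i(a)\qquad\text{if }a\text{ has color }i.\tag{3}$$

**Claim 3.4** *No $k$ centers $2\theta$-cover $X$.*

*Proof:* Suppose that $c_1,\dots,c_k$ do, so that $\|v_i\|^2\le1/32$. If $c_i$ covers $x_a$, and $a$ does not have color $i$, then (2) gives
$$\varphi_i(a)\ge1-\theta-\sqrt2\,\|v_i\|>1/2.$$
If $a$ is not a leaf, one of its two children $b$ of color $i$ has $\varphi_i(b)<-\lambda/2$. By (3), $c_i$ does not cover $x_b$, so another center does.

Starting from the root, we obtain a path $a_0,\dots,a_{kM^2}$ on which every node has $\varphi_i>1/2$ for some $i$. Along this path, $e_{a_h}+\lambda e_{a_{h-1}}=\mu g_h$, where $e_{a_0},g_1,g_2,\dots$ are orthonormal. By the triangle inequality and Bessel's inequality,
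$$(1-\lambda)\Big(\sum_h\varphi_i(a_h)^2\Big)^{1/2}\le M\|v_i\|.$$
So each $i$ has $\varphi_i>1/2$ at fewer than $M^2$ nodes of the path. The path has more than $kM^2$ nodes, which is a contradiction. ■

Call a node of depth $s=kq$ *balanced* if every color occurs exactly $q$ times on its path from the root.

**Claim 3.5** *If $a$ is balanced, then $k$ centers $\theta$-cover $X\setminus\{x_a\}$.*

*Proof:* Let $a_0,\dots,a_s=a$ be the path, with $g_1,\dots,g_s$ as above. Let $v_i$ be the vector in the span of $e_{a_0},g_1,\dots,g_s$ for which
$$\varphi_i(a_h)=\begin{cases}1&\text{if }h<s\text{ and }a_{h+1}\text{ has color }i,\\-2\lambda&\text{if }a_h\text{ has color }i,\\0&\text{otherwise.}\end{cases}$$
The coordinates of $Mv_i$ are $\varphi_i(a_0)$ and $(\varphi_i(a_h)+\lambda\varphi_i(a_{h-1}))/\mu$. Hence
$$M^2\|v_i\|^2\le\frac{(1+\lambda)^2}{\mu^2}(1+4\lambda^2)\,q\le2q,$$
that is, $\|v_i\|^2\le1/128$. So the markers are covered. By (2), so is each $x_{a_h}$ with $h<s$, by the center with $\varphi_i(a_h)=1$.

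Since $1/128+2\lambda^2=\theta$, by (3) it remains to show that $\varphi_i\ge-\lambda^2$ at every node of color $i$ off the path. Such a node lies in the subtree of an off-path child $b$ of some $a_h$. Below $b$, each step down multiplies $\varphi_i$ by $-\lambda$. There are three cases.

- The node $b$ is not the twin of a path node. Then $\varphi_i(b)=-\lambda\varphi_i(a_h)$, so $|\varphi_i|\le\lambda^2$ strictly below $b$. If $b$ has color $i$, then $\varphi_i(a_h)\neq1$, and so $\varphi_i(b)\ge0$.

- The node $b$ is the twin of $a_{h+1}$, and has color $i$. Then $\varphi_i(b)=-2\lambda\varphi_i(a_h)-\varphi_i(a_{h+1})=0$, and $\varphi_i$ vanishes on the subtree.

- The node $b$ is the twin of $a_{h+1}$, and has another color. The same formula gives $-1\le\varphi_i(b)\le4\lambda^2$. So $\varphi_i\ge-4\lambda^3$ at the children of $b$, and $|\varphi_i|\le\lambda^2$ further down. ■

To count balanced nodes, concatenate $q$ permutations of the colors, each starting with a color different from the one before it. Including the choice of twins, each permutation offers at least $2^k(k-1)(k-1)!\ge k^{k/2}$ possibilities. The theorem follows from Lemma 3.2 with $t=0$ and $\Delta\ge k^{kq/2}$. ■

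**Remark 3.6** Consider a deterministic algorithm that, like the one in [BHI02], accesses $P$ only by requesting a farthest point from given centers. If $S$ is the set of answers, then the same run is valid for the input $S$. So estimating $r_k(P)$ within $1+\varepsilon$ takes $k^{\Omega(k/\varepsilon)}$ requests, even with unlimited computation.

## 4 The dependency on the number of extra centers

This section shows that the size in Theorem 2.2 has the right dependency on $\eta$.

**Theorem 4.1** *Let $\varepsilon\le10^{-10}$ and $\eta\le10^{-9}$. For all large enough $k$, there is a point-set all of whose $(\varepsilon,\lfloor\eta k\rfloor)$-core-sets have size $k^{2^{\Omega(1/\eta)}}$.*

We first encode constraint systems by vectors, so that an extra center can do only a bounded amount of damage. We then design a system that tolerates this damage.

### 4.1 Encoding constraints

**Definition 4.2** A *system* has variables $1,\dots,k$, and a set $\Gamma$ of orthonormal *coordinates*, orthogonal to the markers. Variable $i$ has a set $\Gamma_i\subseteq\Gamma$, and is to be assigned a vector $y_i$.

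A *literal* is an inequality $\langle y_i,u\rangle\ge w$, where $w\in\{-1,0,1\}$ and $u$ is a signed sum of at most three distinct elements of $\Gamma_i$. A *clause* is one literal, or the disjunction of two literals on distinct variables $i,j$ with $\Gamma_i\cap\Gamma_j=\emptyset$. Some coordinates are *tokens*. A token $g$ is satisfied if $\langle y_i,g\rangle=1$ for some $i$.

An assignment is *honest* if each $y_i$ is a sum of at most two distinct elements of $\Gamma_i$.

Let $\tau=1/200$, $\theta=2\tau^2$ and $B=1/\tau^2$. Note that $\theta/(12B)>10^{-10}$. Given a system, let $X$ consist of:

- the markers $f_i$;
- the *pins* $f_i-f_j$ for $j\ne i$, and $f_i\pm e$ for $e\in\Gamma\setminus\Gamma_i$;
- for each clause, the sum of $(1-\tau w)f_i+u$ over its literals;
- for each token $g$, the vector $g/\tau$.

**Lemma 4.3** *(i) For an honest assignment, the centers $f_i+\tau y_i$ $\theta$-cover the markers, the pins, and the vectors of all satisfied clauses and tokens.*

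*(ii) Suppose that $k+t$ centers $2\theta$-cover $X$. Then there are vectors $y_i$ with $\|y_i\|\le2$, and a set of at most $4t/\tau^2$ "spoiled" markers and coordinates, such that:*

- *Every clause whose vector involves nothing spoiled has a literal with $\langle y_i,u\rangle\ge w-0.1$.*
- *For every unspoiled token $g$ there is an $i$ with $\langle y_i,g\rangle\ge0.9$. If $f_i$ is unspoiled, then $g\in\Gamma_i$.*

*Proof:* (i) By (2), $D(f_i+\tau y_i,x)=\tau^2\|y_i\|^2\le\theta$ if $x$ is the marker $f_i$, one of its pins, or the vector of a token satisfied by $i$. For a clause containing the literal $\langle y_i,u\rangle\ge w$, the value is $\tau^2\|y_i\|^2-2\tau(\langle y_i,u\rangle-w)$.

(ii) There are $k$ centers $c_i=f_i+\tau y_i$ with $\|y_i\|\le2$. Call the other centers *extra*. A marker or coordinate $b$ is spoiled if $|\langle c,b\rangle|\ge\tau\|c\|/2$ for some extra center $c\neq0$. Each extra center spoils at most $4/\tau^2$ of them.

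If an extra center $c$ covers $x$, then $c\ne0$ and
$$2\langle c,x\rangle\ge\|c\|^2+1/4\ge\|c\|.$$
The $\ell_1$-norm of $x$ is at most $1/\tau$, so $x$ involves something spoiled. All other vectors of $X$ must therefore be covered by the $c_i$.

Pins and clause vectors have length at most $3$. If such a vector has $\langle f_i,x\rangle\le0$, then (2) gives $D(c_i,x)\ge2-16\tau>2\theta$. So an unspoiled pin of $f_i$ is covered by $c_i$. By (2), this yields
$$\langle y_i,f_j\rangle\le2\tau\quad(j\neq i),\qquad|\langle y_i,e\rangle|\le2\tau\quad(e\notin\Gamma_i),\tag{4}$$
whenever the markers and coordinates involved are unspoiled.

Likewise, an unspoiled clause vector $x$ is covered by $c_i$ for one of its literals $\langle y_i,u\rangle\ge w$. Then (2) gives $\langle y_i,x-f_i\rangle\ge w-2\tau$. We have
$$x-f_i=u-\tau wf_i+(1-\tau w')f_j+u',$$
where the last two terms come from the other literal, if there is one. By (4) and $\|y_i\|\le2$, the terms other than $u$ contribute at most $11\tau$. Thus $\langle y_i,u\rangle\ge w-13\tau\ge w-0.1$.

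Finally, if $c_i$ covers $g/\tau$, then (2) gives $\langle y_i,g\rangle\ge1-2\tau-2\tau^2\ge0.9$. The last assertion follows from (4). ■

### 4.2 A system that tolerates errors

The system forces the variables to choose a linear map, and to assemble it on subspaces of doubling dimension. It then rejects each possible outcome by clauses specific to that outcome. Every subspace can be assembled in several ways, and this is what defeats the extra centers.

Let
$$L=\lfloor10^{-8}/\eta\rfloor-1,\qquad W=\lfloor k/(L+1)\rfloor,\qquad\mathcal V=\mathbb F_2^{\,2^L}.$$
A subspace of $\mathcal V$ has *level* $\ell$ if its dimension is $2^\ell$. Let $A$ be a largest vector space over $\mathbb F_2$ with $(|\mathcal V|-1)|A|\le W$. For large $k$ we have $|A|\ge\sqrt k$. A *value* of a subspace $U$ is a linear map $U\to A$. At level $0$, we identify values with elements of $A$.

**Level 0.** For each $U$ of level $0$ there are tokens $g_{U,a}$, for $a\in A$, and variables $(U,b)$, for $b\in A$. The coordinates of the variable $(U,b)$ are all the tokens $g_{U,a}$.

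**Levels $1,\dots,L$.** A *type* of level $\ell$ is an ordered pair $(U_1,U_2)$ of independent subspaces of level $\ell-1$. Its *output* is $U_1\oplus U_2$. For each type we create variables called *gates*. All the types of a level get the same number of gates, and the level has between $W/2$ and $W$ gates in total. This is possible for large $k$. A gate $s$ has private coordinates $e_{s,\sigma,\psi}$, one for each *slot* $\sigma\in\{1,2\}$ and each value $\psi$ of $U_\sigma$.

We add variables without coordinates to make the total exactly $k$.

**Clauses.** Below, $(s',\sigma)$ ranges over all the slots whose subspace is $U$.

1. For $U$ of level $0$ and $a,b\in A$:
$$\langle y_{(U,b)},g_{U,a}\rangle\le0\quad\text{or}\quad\langle y_{s'},e_{s',\sigma,a+b}\rangle\ge1.$$

2. For a gate $s$ with output $U\ne\mathcal V$, and values $\psi_1,\psi_2$ of its slots:
$$\langle y_s,e_{s,1,\psi_1}+e_{s,2,\psi_2}\rangle\le1\quad\text{or}\quad\langle y_{s'},e_{s',\sigma,\psi_1\oplus\psi_2}\rangle\ge1.$$

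3. For a gate $s$ with output $\mathcal V$, and values $\psi_1,\psi_2$ of its slots:
$$\langle y_s,e_{s,1,\psi_1}+e_{s,2,\psi_2}\rangle\le1.$$

For a linear map $\psi:\mathcal V\to A$, let $X_\psi$ be the set of vectors of the clauses of the third kind with $\psi_1\oplus\psi_2=\psi$. These $|A|^{2^L}$ sets are disjoint.

**Lemma 4.4** *For every $\psi$, the set $X\setminus X_\psi$ is $\theta$-covered by $k$ centers.*

*Proof:* Assign to $(U,b)$ the token $g_{U,a}$ with $a+b=\psi|_U$. Assign to each gate the sum of its two coordinates that correspond to restrictions of $\psi$. This assignment is honest. It satisfies all the tokens, and all the clauses except those of $X_\psi$. Now apply Lemma 4.3(i). ■

**Lemma 4.5** *No $k+\lfloor\eta k\rfloor$ centers $2\theta$-cover $X$.*

*Proof:* Suppose otherwise, and apply Lemma 4.3(ii). The number of spoiled markers and coordinates is
$$Z\le160000\,\eta k\le W/288.$$

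A gate is *good* if its marker and all its coordinates are unspoiled. A subspace $U$ of level $0$ is *alive* if $\langle y_{(U,b)},g_{U,a}\rangle\ge0.9$ for some unspoiled token $g_{U,a}$ and some variable $(U,b)$ with an unspoiled marker. A subspace of higher level is alive if it is the output of a good gate whose vector is at least $0.9$ on some coordinate of each slot. Other subspaces are *dead*. Let $\delta_\ell$ be the fraction of dead subspaces at level $\ell$.

If $U_1$ and $U_2$ are alive, and the type $(U_1,U_2)$ has a good gate $s'$, then $U_1\oplus U_2$ is alive. Indeed, for each slot of $s'$ there is an unspoiled clause whose first literal is violated by at least $0.8$. Its second literal must then hold up to $0.1$.

We show by induction that $\delta_\ell\le1/24$. Since $\|y_i\|\le2$, a variable has inner product at least $0.9$ with at most four tokens. So at most $4Z$ tokens are spoiled or are taken by a variable with a spoiled marker. All the tokens of a dead subspace are of this kind, and there are at least $W/2$ tokens in total. Hence $\delta_0\le8Z/W\le1/24$.

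Now let $\ell\ge1$ and $h=2^{\ell-1}$. The fraction of types of level $\ell$ without a good gate is at most $2Z/W\le1/144$. Choose uniformly random linearly independent vectors $\alpha_1,\dots,\alpha_h,\beta_1,\dots,\beta_h$ in $\mathcal V$, and let
$$U_1=\mathrm{span}(\alpha_i),\qquad U_2=\mathrm{span}(\beta_i),\qquad U_3=\mathrm{span}(\alpha_i+\beta_i).$$
Each of $(U_1,U_2)$, $(U_1,U_3)$ and $(U_2,U_3)$ is a uniformly random type. All three have the same output $U$, which is uniform at level $\ell$. If $U$ is dead, then either one of the three types has no good gate, or two of $U_1,U_2,U_3$ are dead.

Two $h$-dimensional subspaces of $\mathcal V$, drawn separately at random, are linearly independent with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. So both members of a random type are dead with probability at most $4\delta_{\ell-1}^2$. Therefore
$$\delta_\ell\le\frac3{144}+12\,\delta_{\ell-1}^2\le\frac1{24}.$$

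The only subspace of level $L$ is $\mathcal V$, so it is alive. The gate witnessing this violates an unspoiled clause of the third kind by at least $0.8$. This contradicts Lemma 4.3(ii). ■

*Proof of Theorem 4.1:* Apply Lemma 3.2 with $\Delta=|A|^{2^L}\ge k^{2^{L-1}}$. ■

An $(\varepsilon,t)$-core-set remains one when $t$ increases. So Theorems 2.2 and 4.1 give the following.

**Corollary 4.6** *Fix $\varepsilon\le10^{-10}$, and let $t=t(k)$. All Euclidean point-sets have $(\varepsilon,t)$-core-sets of size $k^{O(1)}$ if and only if $t=\Omega(k)$.*

## 5 Summaries that are not subsets

One may hope to avoid Theorem 3.3 by using a summary other than a subset. To include all such summaries, consider a polynomial time algorithm that talks to an oracle of unlimited power. The oracle does not see the input, and the *cost* is the number of bits sent to it. An approximate kernel is a special case: the oracle is sent the kernel and solves it.

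We use the complementary witness lemma of Dell and van Melkebeek [DvM14]. It states the following. Let $\mathcal L$ be a language, and let $m(s)$ be positive and polynomially bounded. Suppose that such an algorithm can decide, at cost $O(m(s)\log m(s))$, whether any of at most $m(s)$ given strings of length at most $s$ belongs to $\mathcal L$. Then $\mathcal L\in\mathrm{coNP/poly}$.

**Theorem 5.1** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no such algorithm estimates $r_k(P)$ within a factor of $1+10^{-11}$ at cost $k^{O(1)}$.*

*Proof:* Take graphs $G_\omega$, for $\omega\in\{0,1\}^h$, on a common set of $\nu$ vertices. We build a system without tokens.

For $\ell=0,\dots,h$, a selector variable $\ell$ has coordinates $e_\omega$, for $\omega\in\{0,1\}^\ell$. Each vertex $v$ is a variable with coordinates $e_{v,\omega,\chi}$, for $\omega\in\{0,1\}^h$ and $\chi\in\{1,2,3\}$. Thus $k=h+1+\nu$. The clauses are:

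- $\langle y_0,e_\emptyset\rangle\ge1$;
- $\langle y_\ell,e_\omega\rangle\le0$ or $\langle y_{\ell+1},e_{\omega0}+e_{\omega1}\rangle\ge1$, for $\ell<h$;
- $\langle y_h,e_\omega\rangle\le0$ or $\langle y_v,e_{v,\omega,1}+e_{v,\omega,2}+e_{v,\omega,3}\rangle\ge1$, for each vertex $v$;
- $\langle y_v,e_{v,\omega,\chi}\rangle\le0$ or $\langle y_{v'},e_{v',\omega,\chi}\rangle\le0$, for each edge $vv'$ of $G_\omega$ and each $\chi$.

A 3-coloring of some $G_\omega$, together with the prefixes of $\omega$, gives an honest assignment satisfying every clause.

Conversely, suppose that $k$ centers $2\theta$-cover $X$. By Lemma 4.3 with $t=0$, every clause holds up to $0.1$. Following the selectors, we find $\omega$ with $\langle y_h,e_\omega\rangle\ge0.45$. Each vertex $v$ then has a color $\chi$ with $\langle y_v,e_{v,\omega,\chi}\rangle\ge0.3$. The last family of clauses makes this a proper coloring of $G_\omega$.

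Hence the point-set of Lemma 3.2 has $r_k(P)^2\le B+\theta$ if some graph is 3-colorable, and $r_k(P)^2>B+3\theta/2$ otherwise. It can be built in polynomial time. Each point has $O(1)$ nonzero coordinates, so rounding them to a fixed precision keeps the ratio of the two radii above $1+10^{-11}$.

The assumed algorithm thus decides whether one of the $2^h$ graphs is 3-colorable, at cost $(\nu+h)^{O(1)}$. Take $2^h$ to be a large enough polynomial in $\nu$, and apply the lemma of [DvM14]. ■

**Remark 5.2** With $\eta k$ extra centers, cost $k^{O(1)}$ does suffice to find a $(1+O(\varepsilon))$-approximate clustering. By Lemma 2.1, the squared radius of a set is the maximum of $\frac12\sum_{p,q}\mu_p\mu_q\|p-q\|^2$ over all probability distributions $\mu$ on it. In the scale of Section 2, with $z=0$, we have $1/2\le r_k(S)\le1$. So it is enough to send the squared distances within $S$, truncated at $9$ and rounded to precision $\varepsilon/10$. The oracle returns a nearly optimal partition of $S$, and Theorem 2.2 converts it into a clustering of $P$.

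## 6 Conclusions

For small $\varepsilon$, the optimal size of a dimension-free core-set for $k$-center is $k^{\Theta(k/\varepsilon)}$. With $\eta k$ extra centers, for fixed $\varepsilon$ and $\eta$ and large $k$, it is $k^{2^{\Theta(1/\eta)}}$. We have not optimized the constants, and the bounds are far from practical.

Two questions remain open. The first is the right dependency on $\varepsilon$ in Theorem 2.2. The second concerns exactly $k$ centers. There, polynomial size is impossible at factor $1+10^{-6}$ by Theorem 3.3, and possible at every factor above $\sqrt2$ by Theorem 2.6. We do not know where the transition occurs.
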